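# A Short Proof of Speckman's Bias and Variance Theorem for Partial Linear Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Speckman (1988) found the asymptotic bias and variance of the partial residual estimator in a partial linear model, using a linear smoother of order $v$ with bandwidth $b\to0$, $nb\to\infty$. We give a short proof under his conditions on the design and the smoother. Two identities show that the adjusted regressors, and the weights which the estimator applies to the errors, are close in mean square to the same array. The variance formula needs either $nb^2\to\infty$ or a smoother of bounded operator norm; the original condition $nb^{4v}\to0$ is not needed. The same approximation gives asymptotic normality when the errors are independent and identically distributed and no regressor value dominates. It also gives the expansions for the Green–Jennison–Seheult estimator, with two remainders corrected. The bias coefficients are obtained as design averages, which tend to Speckman's integrals if the design has a limiting density and the bias function of the smoother is continuous almost everywhere.

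*Keywords*: ASYMPTOTIC NORMALITY; KERNEL SMOOTHING; PARTIAL LINEAR MODELS; PARTIAL RESIDUALS

## 1. INTRODUCTION

In the partial linear model

$$y_i=\xi_i'\beta+f(t_i)+\varepsilon_i\qquad(1\le i\le n),\tag{1.1}$$

a parameter $\beta\in\mathbb R^p$ is to be estimated in the presence of an unknown smooth function $f$ on $[0,1]$. The $\xi_i$ and $t_i$ are observed, and the error vector has mean zero and covariance $\sigma^2I$.

Green *et al.* (1985) proposed solving the normal equations with a smoother in place of the projection for $f$. Rice (1986) showed, for splines, that the resulting bias can exceed the standard error in order. An alternative, due to Denby (1986), Robinson (1988) and Speckman (1988), is to remove a smooth from the response and from each regressor, and then to regress residuals on residuals. The main result of Speckman (1988), his theorem 2, gives conditions under which the leading bias term of this estimator has order $b^{2v}$ rather than $b^v$, while its variance has the usual parametric form.

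Speckman's proof expands each entry of the residual cross-product matrix into seven terms. It then expands the variance into four terms, which are controlled through an auxiliary rate function. Normality takes a separate argument in row sum norms.

Other treatments use different hypotheses. Robinson (1988) makes detailed moment calculations for random designs, and Härdle *et al.* (2000) use bounds on individual smoothing weights and on partial sums of the regressors. When the smoother is an orthogonal projection, idempotence shortens the variance calculation; see Donald and Newey (1994) and Cattaneo *et al.* (2018). Chernozhukov *et al.* (2018) obtain an elementary theory by sample splitting, which changes the estimator.

The proof here compares the weights of the estimator directly with those of the least squares estimator that could be used if the smooth components were known. This comparison is the pair of identities (A.1). It replaces both of Speckman's expansions, and it reduces normality to the central limit theorem for ordinary least squares. We know of no shorter proof for a general linear smoother.

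The ingredients are not new. The decomposition of the regressors, the bound on the smoother by its Frobenius norm and the three-term calculation of the bias are Speckman's. He also writes the estimator in terms of its weights, a representation developed more generally by Knaus (2024). Mean square approximation of residuals is standard, and is used by Cattaneo *et al.* (2018) and Chernozhukov *et al.* (2018). Our contribution is to apply it to the weights themselves for a smoother that need not be symmetric, idempotent or bounded.

Sections 2 and 3 describe the smoother and the estimators. Section 4 states the results, of which theorem 2 is the main one, and Section 5 gives two examples showing their limits. The proofs are in Appendix A and use no result from Speckman's paper. His theorems on estimating $f$ and on cross-validation are not considered.

## 2. KERNEL SMOOTHING

A linear smoother is an $n\times n$ matrix $K$ that may depend on the design and on a bandwidth $b=b_n$, but not on the errors. For a kernel smoother, $K_{ij}$ is typically proportional to $w\{(t_i-t_j)/b\}$ within each row. Put

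$$L=I-K,\qquad \tilde A=LA$$

for any array $A$ with $n$ rows. We identify a function with the vector of its values at $t_1,\dots,t_n$.

The smoother has order $v$, an integer $v\ge1$, if there is a bounded function $h$ such that

$$\tilde\phi(t_i)=b^vh(t_i)\phi^{(v)}(t_i)+o(b^v)\qquad\text{uniformly in }i\tag{2.1}$$

for functions $\phi$ with $v$ continuous derivatives. This is Speckman's equation (2.2a), with $h=-h_1$. His assumption (d) restates that equation with the sign reversed; the choice of sign does not affect theorem 2, which involves only $h^2$.

Let $|A|$ denote the Frobenius norm. For arrays with $n$ rows write

$$\langle A,B\rangle=n^{-1}A'B,\qquad \|A\|=n^{-1/2}|A|,$$

and let $\kappa$ be 1 plus the largest singular value of $K$. Then $\kappa\le1+|K|$, and

$$|\langle A,B\rangle|\le\|A\|\,\|B\|,\qquad \|LA\|\le\kappa\|A\|,\qquad\|L'A\|\le\kappa\|A\|.\tag{2.2}$$

Write $A\approx A_0$ when $\|A-A_0\|\to0$. If $\|A_0\|$ and $\|B_0\|$ are bounded, then

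$$A\approx A_0,\quad B\approx B_0\quad\Longrightarrow\quad\langle A,B\rangle=\langle A_0,B_0\rangle+o(1),\tag{2.3}$$

because the difference is $\langle A-A_0,B\rangle+\langle A_0,B-B_0\rangle$.

## 3. THE TWO ESTIMATORS

Let $X$ be the $n\times p$ matrix with rows $\xi_i'$, so that $y=X\beta+f+\varepsilon$. The Green–Jennison–Seheult (GJS) estimator and the partial residual estimator are

$$\hat\beta_{\rm GJS}=(X'\tilde X)^{-1}X'\tilde y,\qquad\hat\beta_p=(\tilde X'\tilde X)^{-1}\tilde X'\tilde y.$$

Set

$$\Delta=\langle X,\tilde X\rangle,\qquad\Gamma=\langle\tilde X,\tilde X\rangle,\qquad W=L'\tilde X.$$

Substituting $\tilde y=\tilde X\beta+\tilde f+L\varepsilon$ gives

$$\hat\beta_{\rm GJS}-\beta=\Delta^{-1}\langle X,\tilde f\rangle+\Delta^{-1}\langle L'X,\varepsilon\rangle,\tag{3.1}$$

$$\hat\beta_p-\beta=\Gamma^{-1}\langle\tilde X,\tilde f\rangle+\Gamma^{-1}\langle W,\varepsilon\rangle.\tag{3.2}$$

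In each line the first term is the bias. The variance comes from the second, through $n\operatorname{var}\langle A,\varepsilon\rangle=\sigma^2\langle A,A\rangle$. The proofs show that $\Delta$ and $\Gamma$ are invertible for large $n$.

## 4. ASYMPTOTIC BEHAVIOUR

Write $X=g+\eta$, where column $j$ of $g$ holds the values of a function $g_j$. The functions $f,g_1,\dots,g_p$ have $v$ continuous derivatives on $[0,1]$. Throughout, $n\to\infty$, $b\to0$ and $nb\to\infty$.

*Assumptions.*

(a) $\langle\eta,\eta\rangle\to V$, a positive definite matrix.

(b) $\operatorname{tr}(K'K)=O(b^{-1})$.

(c) $\|K\eta\|+\|K'\eta\|=O\{(nb)^{-1/2}\}$.

(d) Equation (2.1) holds for each $g_j$.

(e) Equation (2.1) holds for $f$.

(f) $\langle\eta,\tilde f\rangle=O(b^vn^{-1/2})$.

(g) For some probability density $\pi$, $n^{-1}\sum_i c(t_i)\to\int_0^1c\,\pi\,dt$ for every continuous $c$.

These are Speckman's conditions in our normalization. His (e) records only the consequence $\|\tilde f\|=O(b^v)$, but he assumes the full expansion throughout and uses it for $f$.

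The design may also be random and independent of the errors, with the assumptions holding in probability. In that case $E$ and var are conditional on the design, and the limits and order symbols below are read in probability.

With $g(t)=(g_1(t),\dots,g_p(t))'$, define the bounded vectors

$$m_1=n^{-1}\sum_{i=1}^n(h\,g\,f^{(v)})(t_i),\qquad m_2=n^{-1}\sum_{i=1}^n(h^2g^{(v)}f^{(v)})(t_i).$$

If (g) holds and $h$ is continuous almost everywhere, then

$$m_1\to\int_0^1h\,g\,f^{(v)}\pi\,dt,\qquad m_2\to\int_0^1h^2g^{(v)}f^{(v)}\pi\,dt.\tag{4.1}$$

Indeed, a bounded function that is continuous almost everywhere lies between two continuous functions whose integrals against $\pi$ are arbitrarily close. The integrals may then replace $m_1$ and $m_2$ below. Some regularity of $h$ is implicit in Speckman's use of these integrals, since (d) and (e) constrain $h$ only on the countable set of design points. Our theorems need neither this regularity nor (g).

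For the variances we use the condition

$$nb^2\to\infty\qquad\text{or}\qquad\kappa=O(1).\tag{4.2}$$

*Theorem 1.* Under assumptions (a)–(f),

$$E(\hat\beta_{\rm GJS})-\beta=b^vV^{-1}m_1+o(b^v).\tag{4.3a}$$

If condition (4.2) also holds, then, with $G=\langle L'g,L'g\rangle$,

$$n\operatorname{var}(\hat\beta_{\rm GJS})=\sigma^2V^{-1}+\sigma^2V^{-1}GV^{-1}+o(1+|G|).\tag{4.3b}$$

Moreover $G=O(1)$ if $\kappa$ is bounded, and $G\to0$ if $K$ is symmetric.

*Theorem 2.* Under assumptions (a)–(f),

$$E(\hat\beta_p)-\beta=b^{2v}V^{-1}m_2+o(b^{2v})+O\{b^v(nb)^{-1/2}\}.\tag{4.4a}$$

If condition (4.2) also holds, then

$$\operatorname{var}(\hat\beta_p)=\sigma^2n^{-1}V^{-1}+o(n^{-1}).\tag{4.4b}$$

*Remarks.* With the limit (4.1), theorem 2 contains Speckman's theorem 2, which assumes both $nb^2\to\infty$ and $nb^{4v}\to0$ for the variance. The second of these conditions enters his proof only through a wasteful bound on $K'\tilde X$. Its proper role is to make the bias (4.4a) $o(n^{-1/2})$. Both conditions hold when $b$ has the usual order $n^{-1/(2v+1)}$.

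If the absolute row and column sums of $K$ are bounded, which is Speckman's assumption (i), then $\kappa=O(1)$ by Schur's inequality. For such smoothers equation (4.4b) holds whenever $b\to0$ and $nb\to\infty$.

Theorem 1 differs from Speckman's theorem 1 in its remainders. He prints $O(b^vn^{-1/2})$ in equation (4.3a) and the equivalent of $o(1)$ in equation (4.3b). The second agrees with ours when $G$ is bounded. Example 2 shows that neither follows from (a)–(g) in general.

*Theorem 3.* Suppose that assumptions (a)–(f) and condition (4.2) hold. Suppose also that the errors are independent with a common distribution not depending on $n$, and that $\max_{i,j}|\eta_{ij}|=o(n^{1/2})$. Then

$$n^{1/2}\{\hat\beta_p-E(\hat\beta_p)\}\xrightarrow{D}N(0,\sigma^2V^{-1}).$$

*Remark.* The condition on $\eta$ holds if the entries of $X$ are uniformly bounded. It holds in probability if $E|\eta_{ij}|^{2+\gamma}\le C$ for some $\gamma>0$, since then

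$$P\Big(\max_{i,j}|\eta_{ij}|>un^{1/2}\Big)\le npC(un^{1/2})^{-2-\gamma}\to0\qquad(u>0).$$

These are the two cases of Speckman's theorem 4, whose assumption (i) is therefore unnecessary. We have made explicit the condition on the errors that his Lindeberg argument also uses.

## 5. EXAMPLES

In both examples $p=1$ and $t_i=i/n$, and $u=n^{-1/2}(1,\dots,1)'$, $w$ and $z$ are orthonormal vectors. The matrices displayed are not practical smoothers. They serve only to show what the listed assumptions imply.

*Example 1.* Condition (4.2) cannot simply be deleted. Take

$$f=g=0,\qquad K=b^{-1/2}ww',\qquad\eta=n^{1/2}z+w.$$

Assumptions (a)–(g) hold with $V=1$, and

$$\tilde X=n^{1/2}z+(1-b^{-1/2})w,\qquad W=n^{1/2}z+(1-b^{-1/2})^2w.$$

Thus $\Gamma\to1$ and $\langle W,W\rangle=1+n^{-1}(1-b^{-1/2})^4$. By equation (3.2), conclusion (4.4b) holds if and only if $nb^2\to\infty$.

*Example 2.* Start from any design satisfying (a)–(g), and multiply $\eta$ by $1+s_n$, where $s_n\to0$. This preserves the assumptions and leaves $V$, $m_1$ and $G$ unchanged. The proof of theorem 1 shows that $\langle g,\tilde\eta\rangle\to0$, $\langle\eta,\tilde g\rangle\to0$ and $\langle\eta,\tilde\eta\rangle\to V$. Hence $\Delta$ is multiplied by $1+\{2+o(1)\}s_n$.

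Suppose that $m_1$ has a non-zero limit, and take $s_n=1/\log n$. By equation (3.1) and (f), the bias of $\hat\beta_{\rm GJS}$ changes by an amount of exact order $b^v/\log n$. The remainder in equation (4.3a) therefore cannot be $O(b^vn^{-1/2})$ for both designs.

Suppose instead that $nb^2\to\infty$ and $G\to\infty$, and take $s_n=G^{-1/2}$. By equations (3.1) and (A.2), $n\operatorname{var}(\hat\beta_{\rm GJS})$ changes by an amount of exact order $G^{1/2}$. The remainder in equation (4.3b) therefore cannot be $o(1)$ for both designs. This case occurs for $f=0$, $g=1$, $\eta=n^{1/2}z$ and $K=uu'+b^{-1/2}uw'$, where $G=b^{-1}$.

## APPENDIX A: PROOFS OF THEOREMS

*Proof of theorem 2.* Since $X=g+\eta$ and $W=L'\tilde X$,

$$\tilde X-\eta=\tilde g-K\eta,\qquad W-\eta=L'(\tilde X-\eta)-K'\eta.\tag{A.1}$$

Put $\delta=b^v+(nb)^{-1/2}$, so that $\delta\to0$. By (c), (d) and inequalities (2.2), these two arrays have norms $O(\delta)$ and $O(\kappa\delta)$ respectively. In particular $\tilde X\approx\eta$, so $\Gamma\to V$ by (a) and implication (2.3).

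For the bias, the first identity gives

$$\langle\tilde X,\tilde f\rangle=\langle\tilde g,\tilde f\rangle+\langle\eta,\tilde f\rangle-\langle K\eta,\tilde f\rangle.$$

The first term is $b^{2v}\{m_2+o(1)\}$ by (d) and (e). The other two are $O\{b^v(nb)^{-1/2}\}$ by (f), (c) and $\|\tilde f\|=O(b^v)$. Multiplying by $\Gamma^{-1}=V^{-1}+o(1)$ proves equation (4.4a).

For the variance, condition (4.2) gives $\kappa\delta\to0$. This is immediate if $\kappa$ is bounded. If $nb^2\to\infty$, then (b) gives $\kappa=O(b^{-1/2})$, and

$$\kappa\delta=O\{b^{v-1/2}+(nb^2)^{-1/2}\}\to0.$$

Thus $W\approx\eta$, so $\langle W,W\rangle\to V$ and, by equation (3.2),

$$n\operatorname{var}(\hat\beta_p)=\sigma^2\Gamma^{-1}\langle W,W\rangle\Gamma^{-1}\to\sigma^2V^{-1}.\qquad\square$$

*Proof of theorem 3.* We have just shown that $W\approx\eta$ and $\Gamma\to V$. By equation (3.2),

$$E\left|n^{1/2}\{\hat\beta_p-E(\hat\beta_p)\}-n^{-1/2}V^{-1}\eta'\varepsilon\right|^2=\sigma^2\|W\Gamma^{-1}-\eta V^{-1}\|^2\to0.$$

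It remains to treat $n^{-1/2}V^{-1}\eta'\varepsilon$. We use the following case of Lindeberg's theorem (Billingsley, 1986, section 27). If the $\varepsilon_i$ are independent and identically distributed with mean 0 and variance $\sigma^2$, and constants $c_{ni}$ satisfy $\sum_ic_{ni}^2\to s^2$ and $\max_i|c_{ni}|\to0$, then $\sum_ic_{ni}\varepsilon_i$ converges in distribution to $N(0,\sigma^2s^2)$.

For fixed $a\in\mathbb R^p$, the entries of $n^{-1/2}\eta V^{-1}a$ satisfy these conditions with $s^2=a'V^{-1}a$. The Cramér–Wold device gives the result.

For a random design, every subsequence has a further subsequence along which the design limits just used hold almost surely. The argument applies conditionally along it, and bounded convergence of the conditional characteristic functions gives the unconditional limit. $\square$

*Proof of theorem 1.* The norms $\|g\|$, $\|\eta\|$ and $\|X\|$ are bounded. Since $g=\tilde g+Kg$, assumptions (c) and (d) give

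$$\langle g,\eta\rangle=\langle\tilde g,\eta\rangle+\langle g,K'\eta\rangle\to0.$$

As $\tilde X\approx\eta$, it follows that $\Delta=\langle g+\eta,\eta\rangle+o(1)\to V$. By (e) and (f),

$$\langle X,\tilde f\rangle=\langle g,\tilde f\rangle+\langle\eta,\tilde f\rangle=b^v\{m_1+o(1)\},$$

which proves equation (4.3a).

By (c), $L'\eta\approx\eta$. Also $LL'\eta-\eta=-K\eta-LK'\eta$ has norm $O(\kappa\delta)$, so $LL'\eta\approx\eta$ under condition (4.2). Hence

$$\langle L'g,L'\eta\rangle=\langle g,LL'\eta\rangle=\langle g,\eta\rangle+o(1)\to0,$$

and therefore

$$\langle L'X,L'X\rangle=G+V+o(1).\tag{A.2}$$

Multiplying on the left by $\sigma^2\Delta^{-1}$ and on the right by $(\Delta')^{-1}$ gives equation (4.3b). Finally, $|G|\le\kappa^2\|g\|^2$, and for symmetric $K$ we have $G=\langle\tilde g,\tilde g\rangle\to0$. $\square$

## REFERENCES

Billingsley, P. (1986) *Probability and Measure*, 2nd edn. New York: Wiley.

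Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018) Alternative asymptotics and the partially linear model with many regressors. *Econometr. Theory*, **34**, 277–301.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018) Double/debiased machine learning for treatment and structural parameters. *Econometr. J.*, **21**, C1–C68.

Denby, L. (1986) Smooth regression functions. *Statistical Research Report 26*. Murray Hill: AT&T Bell Laboratories.

Donald, S. G. and Newey, W. K. (1994) Series estimation of semilinear models. *J. Multiv. Anal.*, **50**, 30–40.

Green, P., Jennison, C. and Seheult, A. (1985) Analysis of field experiments by least squares smoothing. *J. R. Statist. Soc.* B, **47**, 299–315.

Härdle, W., Liang, H. and Gao, J. (2000) *Partially Linear Models*. Heidelberg: Physica.

Knaus, M. C. (2024) Treatment effect estimators as weighted outcomes. *Preprint arXiv:2411.11559*.

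Rice, J. (1986) Convergence rates for partially splined models. *Statist. Probabil. Lett.*, **4**, 203–208.

Robinson, P. M. (1988) Root-$N$-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

Speckman, P. (1988) Kernel smoothing in partial linear models. *J. R. Statist. Soc.* B, **50**, 413–436.
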